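# Kardar–Parisi–Zhang boundary layer of an exclusion process fed by a queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the totally asymmetric simple exclusion process (TASEP) fed by a queue with Poisson arrivals, a system proposed by Arita, for arrival rates below the limiting capacity of long chains. We prove that the stationary mean number of particles in a system with $L$ sites is $\rho L+(\kappa+o(1))L^{1/3}$, and we identify $\kappa>0$. Far from both ends, the rescaled stationary configuration converges to the Kardar–Parisi–Zhang fixed point with a nonequilibrium Brownian initial condition. Both limit theorems extend to stationary nonanticipating inputs with current $\alpha<1/4$ and Brownian fluctuations, under moment bounds and for an exit rate above $\rho$. The constant $\kappa$ then vanishes exactly when the Fano factor of the input is $\sqrt{1-4\alpha}$. For the TASEP on the infinite line with a slow bond, started from the step configuration, we deduce that the long-time excess mass within distance $X$ on either side of the bond is $O(X^{1/3})$. It has exactly this order except possibly for a discrete set of bond rates.

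## I. Introduction

The TASEP with open boundaries is the standard solvable model of transport between two reservoirs. In its low-density phase the stationary density is flat, except for an exponentially decaying layer at the exit [1, 2]. The exponents $1/3$ and $2/3$ of the Kardar–Parisi–Zhang (KPZ) class govern the dynamics, but they do not appear in this profile.

The reservoir of the open TASEP discards a particle whenever the first site is occupied, whereas a queue keeps it. Arita [3] considered two ways of joining a queue to the TASEP. The first was solved by a matrix product. In the second, called the alternate model, particles arrive with rate $\alpha$ and wait in front of a chain of $L$ sites. Its stationary state was left open.

We determine this stationary state for long chains, on the KPZ scale. Let $\alpha$ be below the limiting capacity, and let $\rho<1/2$ solve $\rho(1-\rho)=\alpha$. We prove that the mean number of particles is

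$$
\rho L+\big(m(\sigma)+o(1)\big)\left(\frac{\alpha^2L}{\sqrt{1-4\alpha}}\right)^{1/3},\qquad \sigma=(1-4\alpha)^{-1/4},\tag{1}
$$

where

$$
m(\sigma)=\mathbb E\max_{z\in\mathbb R}\{\sqrt2\,\sigma B(z)+\mathcal A(z)-z^2\}>0 .
$$

Here $B$ is a standard two-sided Brownian motion and $\mathcal A$ is an independent Airy$_2$ process. The correction comes from a boundary layer at the entrance. Averaged over distances comparable to $x$, it decays as $x^{-2/3}$. We also prove that the stationary height profile converges to the KPZ fixed point [4], and that the algebra of [1] cannot solve the model with boundary vectors independent of $L$.

The mechanism is as follows. Density fluctuations travel with speed $v=1-2\rho$, so the distance from the entrance acts as a time and the input acts as an initial condition. The equilibrium TASEP has current variance $\alpha v$ per unit time, while Poisson arrivals have variance $\alpha$. The ratio is $\sigma^2$. The stationary state therefore records a whole relaxation process. We prove this for a general class of inputs, and the leading term of the layer vanishes only if $\sigma=1$.

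This class includes the slow bond of Janowsky and Lebowitz [5]. Basu, Sidoravicius and Sly [6] proved that every slow bond lowers the current. Basu, Sarkar and Sly [7] proved that the resulting stationary state is asymptotically Bernoulli far from the bond. Their work is the closest rigorous one, and we use their picture of optimal paths that follow the defect and then leave it along a characteristic. For the approach to the bulk density in the jammed phase, Ha, Timonen and den Nijs [8] proposed the law $x^{-1/2}$ from simulations and a heuristic argument. Our result excludes this asymptotic law on the infinite line.

The limit distributions indexed by $\sigma$ were found by Chhita, Ferrari and Spohn [9] for time evolution from random initial data. We also rely on the convergence of last passage percolation to the directed landscape [10, 11]. The new point is that these objects describe stationary states of boundary-driven systems.

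Section II collects the tools, and Section III defines the model. Section IV proves the limit theorems for a general input. Section V applies them to the queue, and Section VI to the slow bond and to reservoirs with memory. Section VII concludes.

## II. Review of the open TASEP and last passage percolation

### A. TASEP with open boundaries

Particles hop to the right with rate 1 on the sites $1,\dots,L$, subject to exclusion. They enter with rate $\alpha'$ and exit with rate $\beta$. We write $\tau_x\in\{0,1\}$ for the occupation of site $x$. The stationary current $J_L(\alpha',\beta)$ tends to $J_\infty(\alpha',\beta)=r(1-r)$ with $r=\min(\alpha',\beta,1/2)$ [1, 2].

For a current $0<\alpha<1/4$ we set

$$
v=\sqrt{1-4\alpha},\qquad \rho=(1-v)/2 .
$$

The positive constants $c,C,C_p$ may change from line to line and never depend on $L$. We write $\|\cdot\|_p$ for the $L^p$ norm, $y_\pm=\max(\pm y,0)$, and $o_P$ for smallness in probability.

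### B. Last passage percolation

A point $(n,x)\in\mathbb Z^2$ has row $n$, column $x$ and level $2n+x$. A path takes steps $(0,1)$ and $(1,-1)$, each of which raises the level by one. A displacement $D=(n,x)$ thus needs $|D|=2n+x$ steps.

Attach independent exponential weights $w(n,x)$ of rate 1 to the points. Let $G(P,Q)$ be the largest weight of a path from $P$ to $Q$, not counting the weight at $P$. Then $G(P,Q)\ge G(P,Z)+G(Z,Q)$. For $0<r<1$ define

$$
\ell_r(n,x)=\frac{n+x}{1-r}+\frac nr,\qquad g(n,x)=\inf_r\ell_r(n,x)=(\sqrt{n+x}+\sqrt n)^2 .
$$

We write

$$
\ell(n,x)=\ell_\rho(n,x)=\frac n\alpha+\frac x{1-\rho},\qquad \bar G(P,Q)=G(P,Q)-\ell(Q-P).
$$

The characteristic direction $\mathbf e=(\rho^2,v)$ satisfies $g(\mathbf e)=\ell(\mathbf e)=1$.

For each $\delta>0$, uniformly over displacements with $n,\,n+x\ge\delta|D|>0$,

$$
\mathbb P\big(|G(P,P+D)-g(D)|>y|D|^{1/3}\big)\le Ce^{-cy},\qquad y\ge0 .\tag{2}
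$$

See [12] or [6, Theorem 13.2]. We also need a cruder bound that allows a wall. Its short proof is in the Appendix.

**Lemma 1.** For $r$ in a compact subset of $(0,1)$ there are $C,\lambda_0>0$ such that

$$
\mathbb E\,e^{\lambda[G(P,Q)-\ell_r(Q-P)]}\le e^{C\lambda^2|Q-P|},\qquad 0\le\lambda\le\lambda_0 .\tag{3}
$$

The same holds in the half-plane $x\ge0$ if the weights of column 0 have rate at least $r$. It holds in the half-plane $x\le L$ if those of column $L$ have rate at least $1-r$.

By Chernoff's bound, $G(P,Q)$ exceeds $\ell_r(Q-P)+y$ with probability at most $\exp[-c\min(y,y^2/|Q-P|)]$.

### C. KPZ fixed point

For a large integer $X$ put

$$
t=X/v,\qquad a=\alpha^{-1/3}t^{1/3},\qquad b=2\alpha^{1/3}t^{2/3},
$$

and give the point $P=(n,x)$ the scaled coordinates

$$
u(P)=\frac{x-v\ell(P)}b,\qquad s(P)=\frac{\ell(P)}t .
$$

In these coordinates, Theorem 1.7 and Remark 1.10 of [11] state that

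$$
\bar G(P,Q)/a\ \Longrightarrow\ \mathcal L(u,s;u',s')\tag{4}
$$

as $X\to\infty$, uniformly on compact subsets of $\{s<s'\}$. The limit is the directed landscape [10]. It is continuous, and $\mathcal L(z,0;0,1)$ is distributed as $\mathcal A(z)-z^2$. Moreover, $\mathcal L(z,0;u,1)+(z-u)^2$ almost surely grows at most like a power of $\log(2+|z|+|u|)$.

With $B$ independent of $\mathcal L$ and $\sigma\ge0$, let

$$
h_\sigma(u)=\max_z\{\sqrt2\,\sigma B(z)+\mathcal L(z,0;u,1)\},\qquad m(\sigma)=\mathbb E\,h_\sigma(0).
$$

This is the KPZ fixed point at time 1, started from $\sqrt2\sigma B$. It is continuous, and the maximizers are bounded for bounded $u$. The variable $h_1(0)$ has the Baik–Rains law [9], so $m(1)=0$ [13]. Integrability for every $\sigma$ follows, for example, from the $L^2$ bounds of Section IV applied to the renewal inputs of Section V.

**Lemma 2.** $m(\sigma)$ has the sign of $\sigma-1$.

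*Proof.* Let $z_*$ maximize $\mathcal L(\cdot,0;0,1)$. Then $h_1(0)\ge h_0(0)+\sqrt2B(z_*)$. Given $\mathcal L$, the inequality is strict with positive probability, because $B(z_*+1)-B(z_*)$ is unbounded. Hence $m(0)<m(1)=0$.

The function $m$ is convex, being the mean of a maximum of affine functions. It follows that $m(\sigma)\le(1-\sigma)m(0)$ for $\sigma<1$, and $m(\sigma)\ge(\sigma-1)|m(0)|$ for $\sigma>1$. ∎

## III. Model

In the alternate model of [3], particles join a queue with rate $\alpha$. The head of the queue enters site 1 with rate $\alpha'$ whenever that site is empty. It then hops and exits as in the open TASEP. Let $N$ be the number of waiting particles.

While $N\ge1$ the chain evolves as the open TASEP, so $N$ has mean drift $\alpha-J_L(\alpha',\beta)$. By the classical criterion for quasi-birth-and-death processes [14], a stationary state exists if and only if $\alpha<J_L(\alpha',\beta)$. This is the critical line predicted in [3]. The stationary state is unique by irreducibility.

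It is useful to allow a general input. Let $S_n$, $n\in\mathbb Z$, be the time at which particle $n$ enters site 1. Let $T(n,x)$ be the time at which it leaves site $x$, and put $T(n,0)=S_n$. Then

$$
\begin{aligned}
T(n,x)&=\max\{T(n,x-1),T(n-1,x+1)\}+w(n,x),\qquad 1\le x<L,\\
T(n,L)&=T(n,L-1)+w'(n).
\end{aligned}
$$

The waiting times $w$ and $w'$ are independent and exponential, with rates 1 and $\beta$. We allow $L=\infty$, in which case there is no exit and we put $\beta=1$.

Let $G_L$ be the passage time over paths whose points after the first lie in the columns $1,\dots,L$, with weights $w'$ in column $L$. Following Loynes [15], the stationary regime is obtained by starting from an empty chain in the remote past:

$$
T(n,x)=\max_{k\le n}\{S_k+G_L((k,0),(n,x))\}.\tag{5}
$$

The entry times may depend on the motion in the chain, and they must respect exclusion: $S_n\ge T(n-1,1)$. They may also depend on $L$. We assume the following, with $\alpha$ and $\Delta$ independent of $L$.

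* **(H1)** The sequence $(S_n-S_{n-1},w(n,\cdot),w'(n))_{n\in\mathbb Z}$ is stationary and ergodic, and $\mathbb E(S_1-S_0)=1/\alpha$.
* **(H2)** For each $n$, the waiting times in the chain of the particles $n,n+1,\dots$ are independent of $(S_k-S_{k-1})_{k\le n}$.
* **(H3)** The variables $\bar S_n=S_n-S_0-n/\alpha$ satisfy $\|\bar S_n\|_p\le C_p|n|^{1/2}$ for all $p<\infty$. As $n\to\infty$, with $L$ allowed to vary, $n^{-1/2}\bar S_{\lfloor nz\rfloor}\Rightarrow\sqrt\Delta\,B(z)$ locally uniformly in $z$.

The Fano factor of the input is $\alpha^2\Delta$, and we define

$$
\sigma^2=\alpha^2\Delta/v .\tag{6}
$$

Particle $n$ occupies site $x$ from time $T(n,x-1)$ to time $T(n,x)$. By the ergodic theorem, the fraction of time during which $x$ is occupied is

$$
\rho_x=\alpha\,\mathbb E[T(0,x)-T(0,x-1)].\tag{7}
$$

## IV. Stationary state

### A. Boundary layer

**Theorem 1.** Assume $\alpha<1/4$, $\beta>\rho$ and (H1)–(H3). As $X\to\infty$, uniformly in $L\ge X$,

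$$
\sum_{x=1}^X(\rho_x-\rho)=\big(m(\sigma)+o(1)\big)\left(\frac{\alpha^2X}{v}\right)^{1/3}.\tag{8}
$$

For $\sigma\ne1$ and fixed $\varepsilon>0$, the average of $\rho_x-\rho$ over $X<x\le(1+\varepsilon)X\le L$ is therefore asymptotic to a nonzero multiple of $X^{-2/3}$.

**Theorem 2.** Assume in addition that $L\ge(1+\delta)X$ for a fixed $\delta>0$. Observe the chain at any time $t_*=S_0+o_P(X^{2/3})$. Then

$$
\frac1{\alpha a}\sum_{X<x\le X+bu}(\tau_x-\rho)\ \Longrightarrow\ h_\sigma(u)-h_\sigma(0)\tag{9}
$$

locally uniformly in $u$. For $u<0$ the sum means minus the sum over $X+bu<x\le X$.

For the proofs, fix a sequence $X\to\infty$ with $L=L(X)\ge X$, and set $S_0=0$. By stationarity and dyadic chaining, (H3) gives

$$
\Big\|\max_{|k|\le n}|\bar S_k|\Big\|_p\le C_p\sqrt n .\tag{10}
$$

We write $\bar T(Q)=T(Q)-\ell(Q)$ and center the other passage times in the same way. Let

$$
Q_X=(\lfloor\rho^2t\rfloor,X),\qquad \mathcal W_K=\{(n,x):|n-\rho^2t|,\ |x-X|\le KX^{2/3}\}.
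$$

We first find the limit of (5) with the two walls removed. We then show that the walls change it by $o_P(a)$.

### B. Removing the walls

Fill all columns outside $1,\dots,L-1$ with fresh independent weights of rate 1, and let $G$ be the passage time in the resulting plane. For $Q=(n,x)$ with $x\ge1$ put

$$
Y_k(Q)=\bar S_k+\bar G((k,0),Q),\qquad \bar T^*(Q)=\max_{k\le n}Y_k(Q).
$$

We repeatedly use the inequality

$$
(Z-y)_+\le Z_+^{\,j}/y^{j-1},\qquad y>0,\ j\ge1 .\tag{11}
$$

**Lemma 3.** Let $Q=(\lfloor\rho^2x/v\rfloor,x)$ with $x\ge1$. Then $\|\bar T^*(Q)_+\|_p\le C_px^{1/3}$, and

$$
\lim_{K\to\infty}\limsup_{x\to\infty}\ \mathbb P\Big(\max_{|k|\ge Kx^{2/3}}Y_k(Q)>-Kx^{1/3}\Big)=0 .
$$

*Proof.* Put $D_k=Q-(k,0)$ and $M=x+|k|$, so that $|D_k|\le CM$. The derivative of $r\mapsto\ell_r(D_k)$ at $\rho$ is $vk/\alpha^2+O(1)$, and its second derivative near $\rho$ is $O(M)$. Choosing $r=\rho-\eta k/M$ with a small fixed $\eta>0$ gives

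$$
g(D_k)\le\ell_r(D_k)\le\ell(D_k)-ck^2/M+C .\tag{12}
$$

First let $|k|\ge x^{0.9}$. Then $k^2/M\ge M^{0.8}/4$. By Lemma 1, (H3) and (12),

$$
Y_k(Q)\le Z_k-2cM^{0.8},\qquad Z_k\ge0,\quad \|Z_k\|_p\le C_p\sqrt M .
$$

The maximum over these $k$ is at most $-cx^{0.8}+\sum_k(Z_k-cM^{0.8})_+$. By (11) with large $j$, the sum is bounded in every $L^p$. Both claims thus hold for these $k$.

For the remaining $k$ we may assume that $x$ is large. Cover them by the blocks $I_i=[k_i,k_{i+1})$, where $k_i=i\lceil x^{2/3}\rceil$. We claim that

$$
\mathbb P\Big(\max_{k\in I_i}[G((k,0),Q)-g(D_k)]>yx^{1/3}\Big)\le Ce^{-cy}.\tag{13}
$$

This is a maximal inequality of the kind used in [11, Section 10.2]. Let $O=2(k_i,0)-Q$. The displacements $(k,0)-O$ and $D_k$ equal $D_{k_i}\pm(k-k_i,0)$, and the Hessian of $g$ is $O(1/x)$ there. Hence

$$
g((k,0)-O)+g(D_k)\ge g(Q-O)-Cx^{1/3}.
$$

The event that $k$ is the largest index realizing the inequality in (13) depends only on levels above $2k$. It is therefore independent of $G(O,(k,0))$. By (2), the latter exceeds $g((k,0)-O)-Cx^{1/3}$ with probability at least $1/2$. Concatenating paths, the left side of (13) is at most

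$$
2\,\mathbb P\big(G(O,Q)>g(Q-O)+(y-2C)x^{1/3}\big).
$$

Now (2) proves (13).

Combining (10), (12) and (13), we obtain

$$
\max_{k\in I_i}Y_k(Q)\le x^{1/3}(Z_i'-ci^2),\qquad Z_i'\ge0,\quad\|Z_i'\|_p\le C_p\sqrt{1+|i|}.
$$

Summing (11) over $i\ne0$ gives the first claim. The second follows because $\sum_{|i|\ge K/2-1}\mathbb P(Z_i'>ci^2-K)\to0$ as $K\to\infty$. ∎

Shifting the rows and using (H1) and (H3), we get for every $n$ and every $x\ge1$

$$
\|\bar T^*(n,x)_+\|_p\le C_p\big(x^{1/3}+|n-\rho^2x/v|^{1/2}\big).\tag{14}
$$

Next we take the joint limit of the input and the passage times. The source $(k,0)$ has the scaled position $z=-vk/(\alpha b)$. Since $\Delta|k|/a^2=2\sigma^2|z|$, assumption (H3) gives $\bar S_k/a\Rightarrow\sqrt2\sigma B(z)$. Along a subsequence, this convergence holds jointly with (4).

Paths starting from a compact subset of $\{s>0\}$ use only rows $n\ge ct$. By (H2), their weights are independent of the $\bar S_k$ with $|k|=O(X^{2/3})$. Thus $B$ is independent of the restriction of $\mathcal L$ to $s>0$, and by continuity of its restriction to $s\ge0$.

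The laws in our conclusions do not depend on the subsequence. By Skorokhod's representation, we may therefore assume that both convergences hold almost surely.

**Lemma 4.** For each $K$, $\ \max_{Q\in\mathcal W_K}|\bar T^*(Q)/a-h_\sigma(u(Q))|\to0$ in probability.

*Proof.* If we keep only the sources $|k|\le K'X^{2/3}$, the maximum converges uniformly to the corresponding restricted maximum in the definition of $h_\sigma$. With probability tending to one as $K'\to\infty$, the latter equals $h_\sigma$ on the relevant bounded range of $u$.

For the other sources let $Q^+=(\lfloor2\rho^2t\rfloor,2X)$. Then

$$
Y_k(Q)\le Y_k(Q^+)-\bar G(Q,Q^+).
$$

By (4), $\max_{Q\in\mathcal W_K}|\bar G(Q,Q^+)|/a$ is tight. Lemma 3, applied to $Q^+$, shows that these sources attain the maximum for no $Q\in\mathcal W_K$, with probability tending to one as $X\to\infty$ and then $K'\to\infty$. ∎

### C. Upper bound

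A path that makes no progress to the right pays a linear cost. To see this, choose $r$ with $\rho<1-r\le\min(\beta,1/2)$ and define $\gamma>0$ by

$$
3\gamma=\frac1\alpha-\frac1{r(1-r)} .
$$

A displacement $D=(n,x)$ with $x\le0$ has $\ell_r(D)\le\ell(D)-3\gamma n$ and $|D|\le2n$. Lemma 1 therefore gives, for $y\ge0$,

$$
\mathbb P\big(\bar G(P,P+D)>y-2\gamma n\big)\le e^{-c(y+n)},\tag{15}
$$

and the same bound for $\bar G_L$.

For $L=\infty$ we have $\bar T\le\bar T^*$. Let $L<\infty$, and let $Q=(n,x)\in\mathcal W_K$ with $x\le L$. Put $Q_d'=(n-d,L-1)$. Splitting a path at its first visit to column $L$, if there is one, gives

$$
\bar T(Q)\le\max\Big\{\bar T^*(Q),\ R(Q)+\max_{d\ge L-x}[\bar T^*(Q'_d)-\gamma d]\Big\},\tag{16}
$$

where

$$
R(Q)=\max_{d\ge L-x}\big[w'(n-d)+\bar G_L((n-d,L),Q)+\gamma d\big]_+ .
$$

By (15), $\mathbb P(R(Q)>y)\le Ce^{-cy}$. Since $0\le L-x\le d$, the estimate (14) gives

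$$
\|\bar T^*(Q'_d)_+\|_p\le C_p(a+\sqrt d),\tag{17}
$$

with constants depending on $K$.

A union bound now shows that, with probability tending to one, $R(Q)\le X^{1/6}$ and $\bar T^*(Q'_d)\le\gamma d/2$ for all these $Q$ and all $d\ge\max(L-x,\sqrt X)$. Such $d$ contribute at most $-c\sqrt X$ to (16). For $d<\sqrt X$, the point $Q'_d$ lies in $\mathcal W_{K+1}$ and $u(Q'_d)=u(Q)+o(1)$. By Lemma 4,

$$
\bar T(Q)/a\le h_\sigma(u(Q))+o_P(1)\quad\text{uniformly on }\mathcal W_K\cap\{x\le L\}.\tag{18}
$$

We also need a moment bound at $Q=Q_X$. Let $d_i=L-X+i\lceil a\rceil$. The uncentered time $T^*(n,L-1)$ increases with $n$, so the inner maximum in (16) is at most

$$
Ca+\sum_{i\ge0}\big(\bar T^*(Q'_{d_i})-\gamma d_i\big)_+ .
$$

If $d_i\ge a$, then $a+\sqrt{d_i}\le2\sqrt{ad_i}$. By (17) and (11) with $j=6$, the $i$th term then has $L^2$ norm at most $Ca^3/d_i^2$. If $d_0<a$, the first term has norm at most $Ca$. Summing, and using Lemma 3,

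$$
\|\bar T(Q_X)_+\|_2\le Ca .\tag{19}
$$

### D. Lower bound

**Lemma 5.** Let $P'-P=\theta\mathbf e+O(1)$, with $\theta$ large and $\theta\le t/2$. If $P$ is in column 0 or $P'$ is in column $X$, then $\|\bar G_L(P,P')_-\|_2\le C\theta^{1/3}$.

*Proof.* Suppose that $P$ is in column 0. Put $\theta_i=\theta(1+v)^{-i}$, and stop at the last index $I$ for which $\theta_I$ exceeds a large constant. Choose lattice points $P_i=P+\theta_i\mathbf e+O(1)$ with $P_0=P'$.

Every path from $P_{i+1}$ to $P_i$ has $\rho^2v\theta_{i+1}+O(1)$ steps to the left. Since $\rho^2<1/4$ and $v\theta\le X/2$, its columns lie in

$$
\big[\tfrac34v\theta_{i+1}-O(1),\ \tfrac54v\theta_i+O(1)\big]\subset[1,X-1].
$$

Hence $G_L=G$ on each piece, and (2) gives $\|\bar G(P_{i+1},P_i)\|_2\le C\theta_i^{1/3}$. Join $P$ to $P_I$ by taking all steps to the right first, which costs at most $\ell(P_I-P)=O(1)$. Summing the geometric series proves the claim.

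If $P'$ is in column $X$, use the points $P'-\theta_i\mathbf e+O(1)$ instead, and take the steps to the right last in the final bounded piece. ∎

Joining $(0,0)$ to $Q_X$ through their midpoint gives

$$
\|\bar T(Q_X)_-\|_2\le Ca .\tag{20}
$$

Now fix $z\in\mathbb R$ and a small $\varepsilon>0$. Choose $k$ with $u(k,0)\to z$, and let

$$
P_1=(k,0)+\varepsilon t\mathbf e+O(1),\qquad P_2=Q_X-\varepsilon t\mathbf e+O(1).
$$

Suppose that the optimal path for $G(P_1,P_2)$ visits a point $Z$ of column 0 or column $L$. Then one of $Z-P_1$ and $P_2-Z$ goes at least $\varepsilon X/2$ columns to the left, and so spans at least that many rows.

There are $O(X)$ possible points $Z$. With probability tending to one, for all of them the leftward piece has $\bar G\le-\gamma\varepsilon X$ by (15), and the other piece has $\bar G\le X^{2/3}$ by Lemma 1. But $\bar G(P_1,P_2)/a$ is tight. Hence, with probability tending to one, the optimal path avoids both walls and $G_L(P_1,P_2)\ge G(P_1,P_2)$.

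Applying Lemma 5 to the two end pieces, we obtain

$$
\bar T(Q_X)/a\ge\sqrt2\sigma B(z)+\mathcal L(z,\varepsilon;0,1-\varepsilon)-\mathcal E-o_P(1),\qquad\|\mathcal E\|_2\le C\varepsilon^{1/3}.
$$

Take the maximum over a finite set of $z$, let $\varepsilon\to0$, and then let the finite set increase to a dense set. Together with (18), this gives

$$
\bar T(Q_X)/a\to h_\sigma(0)\quad\text{in probability.}\tag{21}
$$

If $L\ge(1+\delta)X$, every $Q\in\mathcal W_K$ is at distance at least $\delta X/2$ from column $L$ for large $X$. We may then replace $P_2$ by $Q$ itself and include $Q$ in the union bound. Thus, in this case,

$$
\max_{Q\in\mathcal W_K}|\bar T(Q)/a-h_\sigma(u(Q))|\to0\quad\text{in probability.}\tag{22}
$$

### E. Average values and fluctuations

*Proof of Theorem 1.* By (19) and (20), the variables in (21) are uniformly integrable. Hence $\mathbb E\bar T(Q_X)=(m(\sigma)+o(1))a$. With $n=\lfloor\rho^2t\rfloor$, equation (7) and stationarity give

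$$
\sum_{x=1}^X\rho_x=\alpha\,\mathbb E[T(n,X)-S_n]=\rho X+\alpha\,\mathbb E\bar T(Q_X).
$$

The fluctuation of $S_n$, of order $\sqrt X$, drops out because $\mathbb ES_n=n/\alpha$ exactly. Finally, $\alpha a=(\alpha^2X/v)^{1/3}$. ∎

*Proof of Theorem 2.* Shift the labels by $\lfloor\alpha t\rfloor$ and reset $S_0=0$. By (H3), the observation time becomes $t_*=t+o_P(X^{2/3})$. Let $\nu(x)=\max\{n:T(n,x)\le t_*\}$. The number of particles in $(X,x]$ is $\nu(X)-\nu(x)$.

For $x=X+\lfloor bu\rfloor$ and $\varepsilon>0$ put

$$
n_\pm=\big\lfloor\alpha t_*-\rho x-\alpha a\,(h_\sigma(u)\mp\varepsilon)\big\rfloor .
$$

Let $u$ range over a bounded set. Since $\alpha t-\rho X=\rho^2t$, the points $(n_\pm,x)$ lie in a fixed window $\mathcal W_K$ with probability tending to one. Their scaled position is $u+o_P(1)$.

By (22), $T(n_\pm,x)=t_*\pm\varepsilon a+o_P(a)$ uniformly in $u$. As $T$ increases with $n$, it follows that $n_-\le\nu(x)<n_+$ with probability tending to one. Therefore

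$$
\nu(x)=\alpha t_*-\rho x-\alpha a\,h_\sigma(u)+o_P(a),
$$

and subtraction gives (9). ∎

## V. Queue as the input

We return to the alternate model. The condition $\alpha<J_\infty(\alpha',\beta)$ means that $\alpha<1/4$ and $\rho<\min(\alpha',\beta)$.

**Theorem 3.** Let $0<\alpha<J_\infty(\alpha',\beta)$. Let the arrival times $A_n$ form a renewal process, independent of the waiting times, whose increments have mean $1/\alpha$, variance $F/\alpha^2$ and finite moments of all orders. Then (H1)–(H3) hold for all large $L$, with $\sigma^2=F/v$.

For Poisson arrivals, the stationary state satisfies (1) as $L\to\infty$. It also satisfies (8), and it satisfies (9) when $L\ge(1+\delta)X$.

*Proof.* Let $w(n,0)$ be the entry clocks, of rate $\alpha'$, so that

$$
S_n=\max\{A_n,T(n-1,1)\}+w(n,0).
$$

Let $G_{0,L}$ be the passage time in the columns $0,\dots,L$. The stationary solution is

$$
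T(n,x)=\max_{k\le n}\{A_k+w(k,0)+G_{0,L}((k,0),(n,x))\}.
$$

Splitting at the last visit to column 0 gives (5). We claim that the waiting time $W_n=S_n-A_n$ has an exponential moment bounded uniformly for large $L$.

Choose $\rho<r<\min(\alpha',\beta,1/2)$. Let $\psi$ be continuous, with slope $1/(1-r)$ on $[0,L/2]$ and slope $1/r$ on $[L/2,L]$. Put

$$
\varphi(n,x)=\frac n{r(1-r)}+\psi(x).
$$

Fix $M$ and assume $L>4M$. Then (3) holds for $G_{0,L}(P,Q)$ whenever $|Q-P|\le M$, with $\varphi(Q)-\varphi(P)$ in place of $\ell_r(Q-P)$. There are three cases.

* If $P$ is within distance $M$ of column 0, use Lemma 1 for $x\ge0$ with parameter $r$.
* If $P$ is within distance $M$ of column $L$, use it for $x\le L$ with parameter $1-r$.
* Otherwise no wall can be reached, and both parameters are available. The increment of $\varphi$ lies between those of $\ell_r$ and $\ell_{1-r}$.

Cut a path from $(-d,0)$ to $(0,0)$ after every $M$ steps. There are at most $(M+1)^{2d/M}$ choices of the cutting points. For each choice the pieces are independent, because they use disjoint levels. Also $\mathbb Ee^{-\lambda(A_0-A_{-d})}\le e^{-\lambda d/\alpha+C\lambda^2d}$, since the increments are nonnegative. Hence

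$$
\mathbb Ee^{\lambda W_0}\le C\sum_{d\ge0}\exp\Big[d\Big(\frac{\lambda}{r(1-r)}-\frac\lambda\alpha+C\lambda^2+\frac{2\log(M+1)}M\Big)\Big].
$$

Since $r(1-r)>\alpha$, the series converges if we take $\lambda$ small and then $M$ large. This proves the claim.

The increments of $S$ are stationary functions of an i.i.d. sequence, which gives (H1). The time $S_n$ involves the waiting times in the chain only of particles before $n$, which gives (H2). Finally, $S_n-S_0=A_n-A_0+W_n-W_0$. Donsker's theorem and the claim give (H3) with $\Delta=F/\alpha^2$.

For Poisson arrivals $F=1$, and the state seen just before the arrival at $t_*=A_0$ has the stationary law. By Little's law, $\mathbb EN=\alpha\mathbb EW_0=O(1)$. Now apply Theorems 1 and 2, taking $X=L$ to obtain (1). ∎

By Lemma 2, Poisson arrivals always produce an excess of particles, and periodic arrivals produce a deficit.

The boundary layer also explains why the method that solves the first model of [3] cannot solve this one.

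**Corollary.** Consider Poisson arrivals with $0<\alpha<J_\infty(\alpha',\beta)$, and fix $j\ge0$. Suppose that $\mathsf X_1=\mathsf D$ and $\mathsf X_0=\mathsf E$ satisfy $\mathsf{DE}=\mathsf D+\mathsf E$ and $\beta\mathsf D|V\rangle=|V\rangle$. Then the stationary state cannot have the form

$$
P(N,\tau)=Z_L^{-1}\langle W_{N,\tau_1,\dots,\tau_j}|\mathsf X_{\tau_{j+1}}\cdots\mathsf X_{\tau_L}|V\rangle
$$

for all large $L$, with matrices and vectors independent of $L$.

*Proof.* Suppose that it does. The exit current gives $Z_{L-1}/Z_L=\alpha$ for large $L$. With $\mathsf C=\mathsf D+\mathsf E$, the algebra gives

$$
\mathsf D^k\mathsf C=\mathsf C+\mathsf D^2+\dots+\mathsf D^{k+1}.
$$

By induction, $\mathsf D\mathsf C^n|V\rangle=f_n(\mathsf C)|V\rangle$ for a polynomial $f_n$. Hence there is a fixed $x_0$ such that

$$
\rho_x=\alpha^{L-x+1}f_{L-x}(1/\alpha),\qquad x\ge x_0 .
$$

This depends only on $L-x$. The excess in $[x_0,X]$ for $L=2X$ would therefore equal the excess in $[X+x_0,2X]$ for $L=3X$. By (8), this forces $m(\sigma)=(2^{1/3}-1)m(\sigma)$, which contradicts $m(\sigma)>0$. ∎

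## VI. Generalization: slow bond and reservoirs with memory

The layer does not require a queue. Let $\xi_n$ be i.i.d. positive variables with unbounded support and finite moments of all orders. We consider two systems with $L=\infty$.

* **Reservoir.** The half-line is initially empty. Particle $n$ enters a time $\xi_n$ after site 1 becomes available.
* **Defect bond.** The TASEP on $\mathbb Z$ starts with exactly the sites $x\le0$ occupied. The $n$th jump from 0 to 1 takes the time $\xi_n$ once it becomes possible.

The slow bond is the defect bond with $\xi_n$ exponential of rate $q<1$.

Give column 0 the weights $\xi_n$. Let $\Gamma_{k,n}$ be the passage time from $(k,0)$ to $(n,0)$, in the half-plane $x\ge0$ for the reservoir and in the plane for the defect bond. Particle $n$ enters site 1 at time $\xi_1+\Gamma_{1,n}$. By superadditivity, the current is $\alpha=1/\mu$, where $\mu=\sup_n\mathbb E\Gamma_{0,n}/n$.

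We assume $\mu>4$. This holds if $\mathbb E\xi>3$, because $\mu\ge\mathbb E\xi+1$. It also holds for every slow bond [6].

**Theorem 4.** If $\mu>4$, the long-time average densities of either system satisfy (8) for some $\sigma\ge0$ with

$$
\sigma^2\le\frac{\operatorname{Var}\xi+4}{\mu^{3/2}(\mu-4)^{1/2}} .\tag{23}
$$

For the slow bond, $m(\sigma)<0$ if $q\le1/8$. The set of $q$ with $m(\sigma)=0$ has no accumulation point in $[0,1)$.

For the slow bond these densities are those of the stationary state constructed in [7]. Particle–hole symmetry gives $\rho_{1-x}=1-\rho_x$, so the theorem describes both sides of the bond.

### A. Cut points

Call $j$ a *cut point* if $\Gamma_{k,n}=\Gamma_{k,j}+\Gamma_{j,n}$ for all $k\le j\le n$. Coalescence on the defect was used in [7]. We need an exponential estimate for it.

**Lemma 6.** The probability that $\{1,\dots,d\}$ contains no cut point is at most $Ce^{-cd}$.

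*Proof.* For $k<j<n$, let $\Gamma^\circ_{k,n}$ be the passage time over paths that avoid column 0 between their endpoints. Put

$$
V_{k,j,n}=\Gamma^\circ_{k,n}-(\Gamma_{k,j}+\Gamma_{j,n}-\xi_j).
$$

This variable does not depend on $\xi_j$. If $\xi_j\ge V_{k,j,n}$ for all $k<j<n$, every excursion over $j$ can be rerouted through $(j,0)$ without loss. Then $j$ is a cut point.

Call the open interval $(k,n)$ *bad* if $V_{k,j,n}>0$ for some $j$ in it. Disjoint intervals use disjoint levels, so they are bad independently.

Choose $\delta>0$ and $l_0$ with $\mathbb E\Gamma_{0,l_0}>(4+2\delta)l_0$. By Lemma 1 with $r=1/2$, the probability that $\Gamma^\circ_{k,n}-\xi_n>(4+\delta)(n-k)$ is exponentially small in $n-k$. On the other hand,

$$
\Gamma_{k,j}+\Gamma_{j,n}-\xi_j-\xi_n\ge\Gamma_{k,j-1}+\Gamma_{j,n-1}.
$$

The right side dominates a sum of at least $(n-k-2)/l_0-2$ independent copies of the nonnegative variable $\Gamma_{0,l_0}$. It is therefore below $(4+\delta)(n-k)$ with exponentially small probability. A union bound over $j$ gives

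$$
\mathbb P\big((k,n)\text{ is bad}\big)\le Ce^{-c_1(n-k)} .
$$

In particular, $\sup_{k<j<n}V_{k,j,n}$ is almost surely finite. As $\xi_j$ is independent of it and unbounded, $\xi_j$ exceeds it with some probability $p_0>0$.

Call $j$ *good* if $\xi_j\ge V_{k,j,n}$ whenever $n-k\le M$. These events have probability at least $p_0$ and a finite range of dependence. Except with probability $Ce^{-c(M)d}$, at least $p_0d/2$ points of $\{1,\dots,d\}$ are good.

If none of them is a cut point, all are covered by bad intervals longer than $M$. A minimal subcover splits into two families of disjoint intervals, and one family has total length at least $p_0d/4$. At most $dl$ intervals of length $l$ meet $\{1,\dots,d\}$. Summing over disjoint families, the probability of this event is at most

$$
e^{-c_1p_0d/8}\prod_{l>M}\big(1+Ce^{-c_1l/2}\big)^{dl}.
$$

For large $M$ this is at most $e^{-cd}$. ∎

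### B. Stationary input

Let $U_n^{(d)}=\Gamma_{n-d,n}-\Gamma_{n-d,n-1}$, and let $j$ be the last cut point before $n$. For $d\ge n-j$, this variable takes a value $U_n$ that does not depend on $d$. Moreover $0\le U_n^{(d)}\le\Gamma_{j,n}$ for every $d$.

Bounding a passage time by the sum of all available weights gives $\|\Gamma_{n-l,n}\|_p\le C_pl^2$. By Lemma 6 and Hölder's inequality, $\Gamma_{j,n}$ has all moments, and

$$
\|U_n-U_n^{(d)}\|_p\le C_pe^{-c_pd}.\tag{24}
$$

We use the following theorem [16]. Let $U_n\in L^p$, $p\ge2$, be a stationary function of the present and past terms of an i.i.d. sequence. Suppose that the changes of $U_0$ caused by resampling one term have summable $L^p$ norms. Then the centered partial sums have $L^p$ norm $O(\sqrt n)$ and satisfy the functional central limit theorem, with variance $\sum_k\operatorname{Cov}(U_0,U_k)$.

Since $U_n^{(d)}$ depends only on the rows $n-d,\dots,n$, the estimate (24) verifies this hypothesis for every $p$. The input defined by $S_n-S_{n-1}=U_n$ thus satisfies (H1) and (H3). A path ending at $(n,0)$ uses no point of row $n$ with $x\ge1$, so (H2) holds as well.

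By (24), the difference

$$
S_n-S_0-\Gamma_{0,n}=\sum_{i=1}^n(U_i-U_i^{(i)})
$$

is bounded in $L^2$. Hence $\mathbb EU_0=\mu$ and $\Delta=\lim\operatorname{Var}\Gamma_{0,n}/n$.

It remains to compare this regime with the system started at time 0. From the first positive cut point $j_0$ on, the actual entry times differ from $S_n$ by a constant. Fix $x$. By Lemma 1 with $r=1/2$ and the Borel–Cantelli lemma, the sources $k<j_0$ contribute at most $(4+o(1))n$ to (5), in either system. The source $k=n$ contributes at least $(\mu-o(1))n$.

For large $n$, the two departure times from $x$ therefore differ by that same constant. The long-time densities agree, and the stationary input inherits the condition $S_n\ge T(n-1,1)$. Theorem 1 now gives (8).

### C. Amplitude

As a function of one weight $y$, the time $\Gamma_{0,n}$ is a constant plus $(y-\theta)_+$, for some $\theta\in[0,\infty]$. For each of the $n$ weights in column 0, the conditional variance is thus at most $\operatorname{Var}\xi$.

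For a weight of rate 1 it is at most $2e^{-\theta}=2\mathbb P(y>\theta)$. When $y>\theta$ the point lies on every optimal path, and a path has $2n$ weighted points. The Efron–Stein inequality gives $\Delta\le\operatorname{Var}\xi+4$. By (6), this is (23).

For the slow bond put $R=1/q$. Since

$$
\Gamma_{0,1}=\xi_1+\max\{w(0,1),w(1,-1)\},
$$

we have $\mu\ge R+3/2$. For $R\ge8$,

$$
(R+\tfrac32)^3(R-\tfrac52)-(R^2+4)^2=2R^3-\tfrac{25}2R^2-\tfrac{27}2R-\tfrac{391}{16}>0 .
$$

Thus (23) gives $\sigma<1$, and Lemma 2 gives $m(\sigma)<0$.

Finally we show that $\sigma^2$ is real analytic in $q\in(0,1)$. Put $\zeta_{n,d}=U_n^{(d)}-U_n^{(d-1)}$, with $U_n^{(0)}=0$. By (24), for each $q$,

$$
\mu=\sum_{d\ge1}\mathbb E\zeta_{0,d},\qquad \Delta=\sum_{d,d'\ge1}\ \sum_{|k|\le d+d'}\operatorname{Cov}(\zeta_{0,d},\zeta_{k,d'}).\tag{25}
$$

Fix $q_0\in(0,1)$. If $f$ depends on only $l$ of the variables $\xi_i$, then

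$$
\mathbb E_qf=\mathbb E_{q_0}\Big[f\prod_{i}\frac q{q_0}e^{(q_0-q)\xi_i}\Big],
$$

with the product over those $l$ variables. For small $\eta$, the right side is analytic in the complex disc $|q-q_0|<\eta$. By Cauchy–Schwarz it is bounded there by $e^{C\eta l}\|f\|_2$, with the norm taken at $q_0$.

The variable $\zeta_{n,d}$ involves at most $d$ of the $\xi_i$, and $\|\zeta_{n,d}\|_4\le Ce^{-cd}$ at $q_0$. For small $\eta$, both series in (25) therefore converge uniformly on the disc. Since $\mu>4$, it follows that $\sigma^2$ is analytic on $(0,1)$.

As $\sigma<1$ on $(0,1/8]$, the solutions of $\sigma=1$ cannot accumulate in $[0,1)$. This completes the proof of Theorem 4. ∎

As an example of a reservoir, suppose that an entry requires two or more exponential steps of equal rate, with total mean $R\ge5$. Then $\operatorname{Var}\xi\le R^2/2$ and $\mu\ge R+1$. Since $(R^2/2+4)^2<(R+1)^3(R-3)$, the bound (23) gives $\sigma<1$. Changing only the entry clock of the open TASEP thus creates a deficit of order $X^{1/3}$.

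## VII. Conclusion

We have found the large-scale stationary state of the TASEP fed by a queue, for arrival rates below the limiting capacity. Its fluctuations at distance $X$ from the entrance, far from the exit, are those of the KPZ fixed point. The first $X$ sites hold $\rho X+(m(\sigma)+o(1))(\alpha^2X/v)^{1/3}$ particles on average.

Under (H1)–(H3) and $\beta>\rho$, the input enters these formulas only through its current and its Fano factor. In particular, a bounded excess, as in the solvable open TASEP, is possible only if the Fano factor equals $1-2\rho$.

We have proved the $x^{-2/3}$ law in the summed form (8), not site by site. The pointwise law, the sign of the amplitude for every slow bond, and the extension to backward hopping remain open.

## Appendix: Proof of Lemma 1

We use the Burke property of last passage percolation [17], in its half-space form [18]. By monotonicity, we may assume that column 0 has rate exactly $r$.

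On a row below $P$, let $H$ have independent exponential increments of rate $1-r$. On the later rows define

$$
\begin{aligned}
H(n,0)&=H(n-1,1)+w(n,0),\\
H(n,x)&=\max\{H(n,x-1),H(n-1,x+1)\}+w(n,x),\qquad x\ge1 .
\end{aligned}
$$

If $I,J,w$ are independent and exponential with rates $1-r$, $r$ and $1$, then $(w+(I-J)_+,\,w+(J-I)_+)$ has the law of $(I,J)$. The recursion applies this map to the increments around each cell, and each row starts with a fresh increment of rate $r$.

By induction, the increments are independent along any staircase leaving column 0 by steps $(0,1)$ and $(-1,1)$. They have rate $1-r$ in the direction $(0,1)$ and rate $r$ in the direction $(1,-1)$.

At each step of a path, $H$ increases by at least the weight collected. Hence $G(P,Q)\le H(Q)-H(P)$. If $Q-P=(n,x)$, evaluate this difference by taking $n+x$ steps $(0,1)$ and then $n$ steps $(1,-1)$. It is the sum of two gamma variables, with total mean $\ell_r(Q-P)$. The Cauchy–Schwarz inequality gives (3).

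For the plane, place the wall so far to the left that no path from $P$ to $Q$ reaches it. For the half-plane $x\le L$, apply the map $(n,x)\mapsto(n+x,L-x)$, which exchanges the two kinds of steps and replaces $r$ by $1-r$. ∎
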